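# When Can Smoothing Rescue PCA for Rough Functional Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rough Gaussian functional data, functional principal component analysis (FPCA) breaks down when the leading eigenvalue falls below a critical value $s_c$. We determine exactly which smoothness assumptions on the leading eigenfunction allow some other method to lower this value. Our setting has one spike, bulk eigenvalues $b(j/N)$ with $b$ continuous where it is positive, and unknown bulk eigenfunctions. Smoothness is measured on the scale of the bulk, so the eigenfunction may depend on the sample size $N$. The answer is governed by one distribution of energy over frequencies, with density proportional to $b^2/(s_c-b)^3$. If the smoothness class is compatible with this distribution, then at and below $s_c$ no data-driven subspace of dimension $o(N)$ retains a positive fraction of the eigenfunction uniformly over the model. If it is not, a mild pre-smoothing lowers the threshold, whatever the bulk eigenfunctions are. For Sobolev ellipsoids this gives an explicit critical radius, which can be finite even when the noise has infinite Sobolev norm.

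## 1 Introduction

Most statistical procedures for random curves begin by projecting them on a few empirical principal components. Kutta, Dörnemann and Kokoszka (2026), henceforth KDK, showed that this step can fail completely for rough curves. In their model, the covariance of $N$ Gaussian curves has a few spiked eigenvalues, followed by a bulk $b(1/N),b(2/N),\dots$. FPCA undergoes a phase transition of the type found by Baik, Ben Arous and Péché (2005). It occurs at the solution $s_c>b(0)$ of

$$\int_0^\infty\Big(\frac{b(x)}{s_c-b(x)}\Big)^2dx=1. \tag{1.1}$$

This result concerns one estimator, and that estimator makes no use of smoothness. A practitioner who believes the leading eigenfunction to be smoother than the noise would smooth the curves first. KDK try this on temperature and river data and find an erratic effect. We ask whether $s_c$ can be lowered at all, by smoothing or by any other method. Two consequences of our theorems show that being much smoother than the noise is not enough.

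**Example 1** Take the exponential bulk from the simulations of KDK, $b(x)=\exp(-ax)$, with $a$ chosen so that $s_c=1.3$. Consider the first $\lceil N\log(2)/a\rceil$ Fourier functions. Asymptotically, this band carries at most half of the bulk variance. Suppose it is known to carry at least a fraction $\tau$ of the squared norm of the leading eigenfunction. For $\tau=0.96$, no estimator has a worst-case threshold below $1.3$. For $\tau=0.97$, pre-smoothed FPCA has one. The boundary is exactly $\tau=247/256$.

**Example 2** Take $b(x)=(1+x^2)^{-1}$, the spectral shape of an Ornstein–Uhlenbeck process. Then $s_c\approx1.71$, and the noise has infinite expected squared Sobolev norm of order one. Suppose the leading eigenfunction has finite Sobolev norm, with squared rescaled seminorm at most $R$. The threshold can be lowered if and only if

$$R<\frac{(s_c-1)(4s_c-3)}{s_c(4s_c-1)}\approx0.27 .$$

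**Interpretation** A smoother damps both the spike and the bulk. The large bulk eigenvalues dominate (1.1), and they may sit at low frequencies. The signal must therefore be smoother than the part of the noise that causes the phase transition. Its comparison with the noise as a whole is not decisive.

**Main contributions** For the one-spike Gaussian model of Section 2.2, we identify a critical energy distribution $G$, with density proportional to $b^2/(s_c-b)^3$. *The threshold of KDK can be lowered over a smoothness class if and only if the class stays a positive distance away from $G$, in the sense of (2.3) below.* The lower bound applies to all estimators, allows $o(N)$ components, and includes the critical point.

For Sobolev ellipsoids we find the exact critical radius. Under a moment condition on $b$, the best possible gain vanishes quadratically at this radius. We also find the exact threshold for band-limited eigenfunctions. As a byproduct, we prove for continuous $b$ the conjecture of KDK that their subcritical eigenfunction theorem does not need compact support.

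**Organization of the paper** Section 2 gives the model and the results, and relates them to earlier work. In the Supplement, Section A contains the proofs and Section B states the known results that they use.

## 2 Main results

### 2.1 Definitions and notations

Fix an orthonormal basis $(f_j)_{j\ge1}$ of $L^2([0,1])$, ordered from smooth to rough. The Fourier basis is the main example, but any basis is allowed. Let $\Pi_n$ be the projection on the span of $f_1,\dots,f_n$. Integrals without limits run over $[0,\infty)$, and limits are for $N\to\infty$ unless stated otherwise.

A *filter* is a non-increasing function $w:[0,\infty)\to[0,1]$ with $w(0)=1$. It defines the operator

$$W=\sum_{j\ge1}w_j\,f_j\otimes f_j,\qquad w_j=w\big((j-1)/N\big).$$

Given curves $X_1,\dots,X_N$, put $\widehat C=N^{-1}\sum_iX_i\otimes X_i$, and let $\hat\varphi$ be a leading unit eigenfunction of $W^{1/2}\widehat CW^{1/2}$. The *pre-smoothed principal component* is

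$$\tilde e_w=W^{1/2}\hat\varphi\,/\,\|W^{1/2}\hat\varphi\| .$$

The filter $w\equiv1$ gives ordinary FPCA. The filters $w(x)=(1+\mu x^{2\alpha})^{-1}$ give the smoothed FPCA of Silverman (1996).

### 2.2 A model for rough data with a smooth component

We make three assumptions.

**(A-1)** (On the data) $X_1,\dots,X_N$ are i.i.d. centered Gaussian functions with covariance

$$C=s\,e\otimes e+B,\qquad B=\sum_{j\ge1}b_j\,e_{j+1}\otimes e_{j+1},\qquad b_j=b(j/N). \tag{2.1}$$

Here $s>b(0)$ is fixed, and $e=e_1,e_2,\dots$ is an orthonormal basis that may depend on $N$.

**(A-2)** (On the bulk function) The function $b:[0,\infty)\to[0,\infty)$ is non-increasing, integrable and Lipschitz at $0$, with $b(0)>0$. Its restriction to $\{b>0\}$ is continuous.

**(A-3)** (On smoothness) The eigenfunction $e$ lies in a known non-empty set $\Theta_N$ of unit functions. If $e\in\Theta_N$, and a unit function $e'$ satisfies $\|\Pi_ne'\|\ge\|\Pi_ne\|$ for all $n$, then $e'\in\Theta_N$.

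Let $\mathcal C_N(s)$ be the set of all operators (2.1) with $e\in\Theta_N$. Estimators may be randomized and may depend on $s$, $b$ and $\Theta_N$. We call the spike size $s$

- *recoverable* if there are unit-norm estimators $\tilde e$ with $\liminf_N\inf_{C\in\mathcal C_N(s)}\mathbb E\langle\tilde e,e\rangle^2>0$;
- *hidden* if $\inf_{C\in\mathcal C_N(s)}\mathbb E\|\widehat Pe\|^2\to0$ for every sequence $d_N=o(N)$ and all data-dependent orthogonal projections $\widehat P$ of rank at most $d_N$.

A hidden spike is not recoverable. The *minimax threshold* is

$$s^\star=\inf\{s_0\ge b(0):\text{ every }s>s_0\text{ is recoverable}\}.$$

**Remark 2.1.** We comment on the assumptions and on related work.

1. Conditions (A-1) and (A-2) are the model of KDK with one spike. The only addition is continuity of $b$ on $\{b>0\}$, which holds in all their examples. Condition (A-3) says that moving energy to lower frequencies does not make a function rougher. It covers ellipsoids with non-decreasing weights and all classes defined by bounds on the errors $\|e-\Pi_ne\|$.

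2. For a white bulk and an unstructured spike, optimality of the PCA threshold is known; see Perry, Wein, Bandeira and Moitra (2018). The closest results for non-white noise are those of Behne and Reeves (2022) and Zhang and Mondelli (2024). They find exact Bayesian thresholds when the noise covariance and the prior of the signal are known, and the spectral methods that attain them reweight the data. Leeb and Romanov (2021) show that whitening improves PCA for generic signals. In our problem the bulk eigenfunctions are unknown, and the signal is the worst one in a smoothness class.

3. Silverman (1996) studies the benefit of smoothing in a regime where FPCA is already consistent. Minimax theory for FPCA, such as Bourarach, Picard, Rivoirard and Roche (2026), concerns rates of consistent estimation. Seong, Hong and Jung (2026) use a target subspace of fixed dimension to improve PCA with a general bulk, but they assume supercritical spikes.

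### 2.3 A dichotomy for pre-smoothing

**Preliminaries** For $s>b(0)$ define

$$\rho_s=\frac b{s-b},\qquad g_s=\frac{b^2}{(s-b)^3}.$$

For $\gamma\in(0,\infty]$, let $s_\gamma>b(0)$ be the unique solution of $\int_0^\gamma\rho_s^2=1$. It exists because $b$ is Lipschitz at $0$. In the notation of KDK, $s_\gamma=1/\xi(\gamma)$ and $s_c=s_\infty$. The *critical energy distribution* is

$$G(x)=\frac1\Gamma\int_0^xg_{s_c},\qquad\Gamma=\int g_{s_c}. \tag{2.2}$$

We measure how far the class is from admitting this distribution by

$$\Delta_N=\inf_{e\in\Theta_N}\ \sup_{n\ge1}\ \big\{\|\Pi_ne\|^2-G(n/N)\big\}\in[0,1]. \tag{2.3}$$

In particular, $\Delta_N=0$ if $\Theta_N$ contains a function with $\|\Pi_ne\|^2=G(n/N)$ for all $n$.

**Mathematical results** Ordinary FPCA shows that $s^\star\le s_c$ for every class. We begin with the matching lower bound.

**Theorem 2.2.** Suppose that (A-1)–(A-3) hold and that $\Delta_N\to0$. Then every $s\in(b(0),s_c]$ is hidden. In particular, $s^\star=s_c$.

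The condition on the class cannot be weakened.

**Theorem 2.3.** Suppose that (A-1)–(A-3) hold and that $\liminf_N\Delta_N>\Delta>0$. Then

$$s^\star\le s_c-c\Delta^2,$$

where $c>0$ depends only on $b$. More precisely, there is a set of at most $2/\Delta$ filters, depending only on $b$ and $\Delta$, with the following property. For each $s\ge s_c-c\Delta^2$ there is $c'>0$ such that

$$\inf_{C\in\mathcal C_N(s)}\mathbb P\big(\max_w|\langle\tilde e_w,e\rangle|\ge c'\big)\to1 .$$

Applying Theorem 2.2 along a subsequence, we obtain the characterization

$$\boxed{\,s^\star<s_c\iff\liminf_N\Delta_N>0.\,}$$

We next consider the Sobolev ellipsoids

$$\Theta_N(R)=\Big\{e:\ \|e\|=1,\ \sum_{j\ge1}\Big(\frac{j-1}N\Big)^{2\alpha}\langle e,f_j\rangle^2\le R\Big\},\qquad\alpha,R>0 .$$

Write $s^\star(R)$ for their minimax threshold, and define

$$R_c=\int x^{2\alpha}\,dG(x)\in(0,\infty].$$

**Theorem 2.4.** Suppose that (A-1) and (A-2) hold and that $\Theta_N=\Theta_N(R)$.

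(i) If $R\ge R_c$, every $s\in(b(0),s_c]$ is hidden. If $R<R_c$, then $s^\star(R)<s_c$.

(ii) If $\int x^{4\alpha}b^2(x)\,dx<\infty$, then $s_c-s^\star(R)\asymp(R_c-R)^2$ as $R\uparrow R_c$.

(iii) If $\alpha>1/4$, then $s^\star(R)-b(0)\asymp R^{1/(4\alpha)}$ as $R\downarrow0$.

The implied constants depend only on $b$ and $\alpha$. Each upper bound on $s^\star(R)$ is achieved by Silverman's estimator with a deterministic smoothing parameter.

The numbers $\xi(\gamma)$ enter the proofs of KDK as a truncation device. The next result shows that their reciprocals are exact statistical limits.

**Proposition 2.5.** Suppose that (A-1) and (A-2) hold. Let $\Theta_N$ be the unit sphere of the span of $f_1,\dots,f_{\lceil\gamma N\rceil}$, where $0<\gamma<\infty$. Then $s$ is hidden if $b(0)<s\le s_\gamma$, and recoverable if $s>s_\gamma$.

Finally, let $\hat e_j$ be the eigenfunctions of $\widehat C$. KDK prove that subcritical $\hat e_k$ are asymptotically orthogonal to $e_k$ if $b$ has compact support, and conjecture that this restriction is unnecessary.

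**Corollary 2.6.** Suppose that the data are i.i.d. centered Gaussian, with covariance eigenvalues $s_1>\dots>s_K>b_1\ge b_2\ge\cdots$ and eigenfunctions $e_1,e_2,\dots$. Here the spikes are fixed and exceed $b(0)$, and $b$ satisfies (A-2). If $k\le K$ and the $k$th spike is at most $s_c$, then

$$\sum_{j\le d_N}\langle\hat e_j,e_k\rangle^2\overset P\to0\qquad\text{whenever }d_N=o(N).$$

Moreover, $\langle\hat e_k,e_k\rangle\overset P\to0$ for each fixed $k>K$.

**Interpretation for FPCA** The derivative of the left side of (1.1) with respect to a relative change of $b$ at $x$ is $2s_cg_{s_c}(x)$. Thus $G$ records how much each part of the bulk contributes to the threshold. A mild filter helps if it removes less from $e$ than from a function with energy distribution $G$. Theorem 2.2 shows that when this first-order comparison fails, every other method fails too, including strong, nonlinear and data-driven smoothing. In the tail, $g_{s_c}$ is of order $b^2$, whereas the noise variance is of order $b$. This accounts for Example 2.

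**Proof techniques** The lower bound starts from a known diagonal bulk $B_0$ and the covariance $B_0^{1/2}(I+vv^\top)B_0^{1/2}$, where the coordinates of $v$ have random signs. Two conditions compete:

- The leading eigenvalue equals $s$ exactly when $\sum_j\rho_s(j/N)v_j^2=1$.
- The signs cannot be estimated when $N\sum_jv_j^4\le1$.

By the Cauchy–Schwarz inequality, the best choice is $v_j^2\propto\rho_s(j/N)$, and the two conditions are asymptotically compatible exactly when $\int\rho_s^2\ge1$. This recovers (1.1) with no reference to FPCA. The leading eigenfunction of the extremal covariance has energy density proportional to $g_s$.

The second condition is the threshold found by Behne and Reeves (2022) and Zhang and Mondelli (2024). We need an exponentially strong form of it, in order to correct the spectrum to (2.1) and to allow $o(N)$ components. We derive this form by the conditional second moment method; see Perry et al. (2018). The idea of inserting the overlap into the second moment is from Banks, Moore, Vershynin, Verzelen and Xu (2018). Random signs with extremal amplitudes are classical in nonparametric testing (Ingster and Suslina, 2003).

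For the upper bounds, a majorization inequality controls the filtered bulk for all eigenbases at once. The outlier theorem of Bai and Yao (2012) then separates the spike from it.

**Remark 2.7.** Two limits of these results should be noted.

1. The lower bounds concern eigenfunctions whose energy is spread over order $N$ frequencies, like that of the bulk. If $e$ lies in a Sobolev ball that does not depend on $N$, then every $s>b(0)$ is recoverable. This follows from Proposition A.4 with $w=\mathbf 1_{[0,\gamma]}$ and small $\gamma$.

2. For $R<R_c$ we do not determine the exact value of $s^\star(R)$, and we do not claim that linear smoothing attains it.

# Supplement

## A Proofs and technical details

We identify $\mathbb R^p$ with the span of $f_1,\dots,f_p$. For $\varepsilon\in\{-1,1\}^p$, write $S_\varepsilon=\operatorname{diag}(\varepsilon)$ and $v_\varepsilon=S_\varepsilon v$. The Frobenius norm is $\|\cdot\|_F$. Labels (B1)–(B5) refer to Section B.

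### A.1 Analysis of a rank-one model

**Lemma A.1.** For every $D>0$ and $\delta\in(0,1)$ there are $t,c>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $v,h\in\mathbb R^p$ satisfy

$$\|v\|^2\le D,\qquad N\sum_jh_j^4\le D,\qquad N\sum_jv_j^4\le1+t .$$

Let $\varepsilon$ be uniform on $\{-1,1\}^p$. Given $\varepsilon$, let $Y\in\mathbb R^{N\times p}$ have independent $\mathcal N(0,I+v_\varepsilon v_\varepsilon^\top)$ rows. Then every measurable $x(Y)$ with $\|x(Y)\|\le1$ satisfies

$$\mathbb P\big(|\langle x(Y),h_\varepsilon\rangle|>\delta\big)\le\exp(-cN).$$

*Proof.* Call the event $E$, and set

$$c_1=\frac{\delta^4}{36D},\qquad t=\min\Big\{\frac14,\frac{c_1}{14D}\Big\}.$$

Write $Y=\zeta v_\varepsilon^\top+Z$, where $\zeta\in\mathbb R^N$ and $Z\in\mathbb R^{N\times p}$ are independent and standard Gaussian. Write $\zeta=r\sqrt N\omega$, with $\omega$ uniform on the unit sphere. Let $\mathbb Q_r$ be the joint law of $(\varepsilon,\omega,Y)$ given $r$, and let $\mathbb E_r$ be its expectation.

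*Step 1: radii with $r^4N\sum_jv_j^4\le1-t$.* Let $L_{\varepsilon,\omega}(Y)$ be the density of $r\sqrt N\omega v_\varepsilon^\top+Z$ with respect to the law of $Z$. For an integer $m\ge1$, define the tensor

$$T(Y)=\mathbb E_{\varepsilon,\omega}\big[L_{\varepsilon,\omega}(Y)\,h_\varepsilon^{\otimes2m}\big].$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_r\langle x(Y),h_\varepsilon\rangle^{2m}=\mathbb E_0\langle x(Y)^{\otimes2m},T(Y)\rangle\le\big(\mathbb E_0\|T(Y)\|^2\big)^{1/2}.$$

Let $(\varepsilon',\omega')$ be an independent copy of $(\varepsilon,\omega)$. Put $V=\langle v_\varepsilon,v_{\varepsilon'}\rangle$ and $U=\langle h_\varepsilon,h_{\varepsilon'}\rangle$. These are Rademacher sums with variances $\sum_jv_j^4$ and $\sum_jh_j^4$. The formula for Gaussian shifts gives

$$\mathbb E_0[L_{\varepsilon,\omega}L_{\varepsilon',\omega'}]=\exp\big(r^2N\langle\omega,\omega'\rangle V\big).$$

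Averaging over $\omega,\omega'$ with (B3), we get

$$\mathbb E_0\|T(Y)\|^2\le\mathbb E\big[\exp(r^4NV^2/2)\,U^{2m}\big].$$

Apply Hölder's inequality with exponents $1+t$ and $q=(1+t)/t\le2/t$. Since $(1+t)r^4N\sum_jv_j^4\le1-t^2$, (B3) yields

$$\mathbb E\exp\big((1+t)r^4NV^2/2\big)\le\frac1t,\qquad\big(\mathbb E|U|^{2mq}\big)^{1/q}\le\Big(\frac{4mD}{tN}\Big)^m .$$

Take $m=\lfloor c_1tN\rfloor$, which is positive for large $N$. Markov's inequality gives

$$\mathbb Q_r(E)\le t^{-1/2}\Big(\frac{4mD}{tN\delta^4}\Big)^{m/2}\le t^{-1/2}3^{-m}\le3t^{-1/2}\exp(-c_1tN). \tag{A.1}$$

*Step 2: all radii $r\le1+t$.* Put $r'=(1-2t)r$. Then

$$r'^4N\sum_jv_j^4\le(1-2t)^4(1+t)^5\le\exp(-3t)\le1-t,$$

so (A.1) applies to $r'$. Under $\mathbb Q_{r'}$, the second moment of $d\mathbb Q_r/d\mathbb Q_{r'}$ equals

$$\exp\big((r-r')^2N\|v\|^2\big)\le\exp(7Dt^2N).$$

The Cauchy–Schwarz inequality and the choice of $t$ now give

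$$\mathbb Q_r(E)^2\le3t^{-1/2}\exp(-c_1tN+7Dt^2N)\le3t^{-1/2}\exp(-c_1tN/2).$$

Finally, $\mathbb P(r>1+t)\le\exp(-t^2N/2)$ by Gaussian concentration. Integrating over $r$ proves the lemma. ∎

### A.2 Analysis of the least favorable covariances

All our lower bounds follow from the next result.

**Proposition A.2.** Suppose that (A-1)–(A-3) hold. Let $u:[0,\infty)\to[0,2]$ be non-increasing, with

$$0<\int u^2\rho_s^2\le\Big(\int u\rho_s^2\Big)^2, \tag{A.2}$$

and put $H(x)=\int_0^xug_s\big/\int ug_s$. Suppose that there are $e_N^\circ\in\Theta_N$ with

$$\sup_{n\ge1}\big\{\|\Pi_ne_N^\circ\|^2-H(n/N)\big\}\to0 .$$

Then $s$ is hidden.

*Proof.* Fix $\delta\in(0,1)$, and drop the index $s$ from $\rho_s$ and $g_s$. As $\gamma$ increases to $\sup\{x:b(x)>0\}$, the three ratios

$$\frac{\int_0^\gamma u\rho}{\int_0^\gamma u\rho^2},\qquad\frac{\int_0^\gamma u^2g^2}{(\int_0^\gamma ug)^2},\qquad\frac{\int_0^\gamma u^2\rho^2}{(\int_0^\gamma u\rho^2)^2} \tag{A.3}$$

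have finite limits. By (A.2), the third limit is at most $1$. Choose $D$ larger than the first two limits, and take $t$ and $c$ from Lemma A.1. Then fix a finite $\gamma$ with $b(\gamma)>0$ such that the three ratios are smaller than $D$, $D$ and $1+t$, respectively. Put $p=\lfloor\gamma N\rfloor$.

*Step 1: a rank-one perturbation.* Let $u_j,\rho_j,g_j$ be the values of $u,\rho,g$ at $j/N$. Define non-negative vectors $v,h\in\mathbb R^p$ by

$$v_j^2=\frac{u_j\rho_j}{\sum_{k\le p}u_k\rho_k^2},\qquad h_j^2=\frac{u_jg_j}{\sum_{k\le p}u_kg_k}.$$

All functions involved are bounded and monotone, so their Riemann sums converge. Hence $\|v\|^2$, $N\sum_jh_j^4$ and $N\sum_jv_j^4$ converge to the ratios (A.3), and Lemma A.1 applies for large $N$.

Let $B_0=\operatorname{diag}(b_1,\dots,b_p)$, $\theta=B_0^{1/2}v$ and $C^0=B_0+\theta\theta^\top$. The vector $z=(sI-B_0)^{-1}\theta$ satisfies $\langle\theta,z\rangle=\sum_j\rho_jv_j^2=1$. Therefore

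$$C^0z=B_0z+\theta=sz .$$

Also $z_j^2=b_jv_j^2/(s-b_j)^2$ is proportional to $u_jg_j$. Thus $h$ is a unit eigenvector of $C^0$ with eigenvalue $s$. By interlacing, $s$ is the largest eigenvalue, and

$$b_{j+1}\le\lambda_{j+1}(C^0)\le b_j,\qquad1\le j<p .$$

*Step 2: correcting the spectrum.* Define $\widetilde C$ by keeping the eigenvectors of $C^0$ and replacing $\lambda_{j+1}(C^0)$ by $b_j$ for $1\le j<p$. Since $b$ is uniformly continuous on $[0,\gamma]$,

$$\|\widetilde C-C^0\|_F^2\le\sum_{j<p}(b_j-b_{j+1})^2\le b(0)\max_{j<p}(b_j-b_{j+1})\to0 .$$

*Step 3: entering the smoothness class.* The partial Riemann sums of $ug$ converge uniformly, so $\|\Pi_nh\|^2\ge H(n/N)-o(1)$ uniformly in $n$. Hence there are $\tau_N\ge0$ with $\tau_N\to0$ and

$$\|\Pi_ne_N^\circ\|^2\le\|\Pi_nh\|^2+\tau_N\qquad\text{for all }n .$$

Define a non-negative unit vector $h'\in\mathbb R^p$ by

$$\|\Pi_nh'\|^2=\min\{1,\|\Pi_nh\|^2+\tau_N\},\qquad n\ge1 .$$

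By (A-3), $h'_\varepsilon\in\Theta_N$ for every $\varepsilon$. Only the first coordinate of $h'$ can exceed that of $h$, so

$$\|h'-h\|^2\le\sum_j|h_j'^2-h_j^2|\le2\tau_N .$$

Let $O$ be the plane rotation of $\mathbb R^p$ that maps $h$ to $h'$. It satisfies $\|O-I\|_F^2=2\|h'-h\|^2$. The matrix $C^1=O\widetilde CO^\top$ has eigenvalues $s,b_1,\dots,b_{p-1}$ and leading eigenvector $h'$. Moreover,

$$\|C^1-C^0\|_F\le2s\|O-I\|_F+\|\widetilde C-C^0\|_F\to0 .$$

*Step 4: comparing two experiments.* For $i=0,1$, put

$$C^i_\varepsilon=S_\varepsilon C^iS_\varepsilon+\sum_{j>p}b_{j-1}\,f_j\otimes f_j .$$

Then $C^1_\varepsilon\in\mathcal C_N(s)$, with leading eigenfunction $h'_\varepsilon$. Let $\mathbb P^i$ be the joint law of a uniform $\varepsilon$ and of $N$ Gaussian curves with covariance $C^i_\varepsilon$.

The eigenvalues $\kappa_j$ of $(C^0)^{-1/2}C^1(C^0)^{-1/2}$ satisfy

$$\sum_j(\kappa_j-1)^2\le b(\gamma)^{-2}\|C^1-C^0\|_F^2\to0 .$$

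It follows that

$$\operatorname{KL}(\mathbb P^1\|\mathbb P^0)=\frac N2\sum_j(\kappa_j-1-\log\kappa_j)=o(N). \tag{A.4}$$

*Step 5: conclusion.* Under $\mathbb P^0$, the first $p$ coordinates of the curves, multiplied by $B_0^{-1/2}$, follow the model of Lemma A.1. The other coordinates and any auxiliary randomness are independent of these coordinates and of $\varepsilon$, so we may condition on them.

Let $\widehat P$ be a data-dependent projection, without loss of generality of rank exactly $d_N=o(N)$. Choose an orthonormal basis of its range measurably. A $1/2$-net of the unit sphere of $\mathbb R^{d_N}$ then gives at most $5^{d_N}$ data-dependent unit functions $x$ with

$$\|\widehat Ph_\varepsilon\|\le2\max_x|\langle x,h_\varepsilon\rangle| .$$

Apply Lemma A.1 to each $\Pi_px$. For large $N$, the event $E=\{\|\widehat Ph_\varepsilon\|>2\delta\}$ satisfies

$$\mathbb P^0(E)\le5^{d_N}\exp(-cN)\le\exp(-cN/2).$$

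By (A.4) and (B4), $\mathbb P^1(E)\to0$. Since $\|h'-h\|\to0$, we conclude that

$$\limsup_N\inf_{C\in\mathcal C_N(s)}\mathbb E\|\widehat Pe\|^2\le\limsup_N\mathbb E_{\mathbb P^1}\|\widehat Ph'_\varepsilon\|^2\le4\delta^2 .$$

As $\delta$ was arbitrary, $s$ is hidden. ∎

### A.3 Analysis of pre-smoothed FPCA

Let $z_1,z_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$. For a non-negative summable sequence $\sigma$, put

$$\ell(\sigma)=\lambda_{\max}\Big(\frac1N\sum_j\sigma_jz_jz_j^\top\Big).$$

This variable is non-decreasing in each $\sigma_j$. It has the law of the largest empirical eigenvalue of $N$ centered Gaussian curves with population eigenvalues $\sigma$.

The next lemma extends the supercritical eigenvalue limit of KDK to bulks that need not converge. The proof follows their truncation strategy.

**Lemma A.3.** Suppose that (A-2) holds, and let $y>b(0)$. For each $N$, let $(\beta_j)_j$ be non-increasing with $0\le\beta_j\le b_j$. If

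$$\limsup_N\frac1N\sum_j\Big(\frac{\beta_j}{y-\beta_j}\Big)^2<1,$$

then

$$\ell(y,\beta_1,\beta_2,\dots)-y\Big(1+\frac1N\sum_j\frac{\beta_j}{y-\beta_j}\Big)\overset P\to0 .$$

*Proof.* It suffices to find, in every subsequence, a further subsequence along which the claim holds. By Helly's selection theorem, we may assume that $\beta_{\lceil xN\rceil}\to\beta(x)$ for all $x>0$. These functions are dominated by $b$. Hence the centering term converges to

$$\psi[\beta]:=y\Big(1+\int\frac\beta{y-\beta}\Big),$$

and $\int(\beta/(y-\beta))^2<1$.

Fix $L<\infty$ and $\eta>0$, and divide $(0,L]$ into finitely many cells $(x,x']$ of length at most $\eta$. On each cell put

$$\beta^-=\max\{\beta(x')-\eta,0\},\qquad\beta^+=\min\{\beta(x)+\eta,b(0)\},$$

where $\beta(0):=b(0)$. For large $N$ we have $\beta^-(j/N)\le\beta_j\le\beta^+(j/N)$ for all $j\le LN$. As $\eta\to0$, both step functions tend to $\beta$ in $L^1(0,L)$, so (B1) applies to them for small $\eta$. Monotonicity of $\ell$ then gives

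$$\ell(y,\beta_1,\dots,\beta_{\lfloor LN\rfloor})\overset P\to\psi[\beta\mathbf 1_{(0,L]}].$$

The omitted terms increase $\ell$ by at most $\ell((b_j)_{j>LN})$. By (B2),

$$\limsup_N\mathbb E\,\ell\big((b_j)_{j>LN}\big)^{1/2}\le b(L)^{1/2}+\Big(\int_L^\infty b\Big)^{1/2}.$$

Letting $L\to\infty$ completes the proof. ∎

**Proposition A.4.** Suppose that (A-1) and (A-2) hold. Let $w$ be a filter, and let $y>b(0)$ satisfy

$$J(w,y):=\int\Big(\frac{wb}{y-wb}\Big)^2<1 .$$

For each $s$ there is $c'>0$ such that $\mathbb P(|\langle\tilde e_w,e\rangle|\ge c')\to1$, uniformly over all operators (2.1) with $s\langle e,We\rangle\ge y$.

*Proof.* Consider an arbitrary sequence of such operators. Let $\beta_j$ and $\sigma_j$ be the ordered eigenvalues of $W^{1/2}BW^{1/2}$ and $W^{1/2}CW^{1/2}$, respectively. Since $C\succeq B$ and $C\succeq s\,e\otimes e$,

$$\sigma_j\ge\beta_j,\qquad\sigma_1\ge s\langle e,We\rangle\ge y . \tag{A.5}$$

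*Step 1: the filtered bulk.* The $\beta_j$ are also the ordered eigenvalues of $B^{1/2}WB^{1/2}$. This operator is dominated by $B$, so $\beta_j\le b_j$.

Let $Q$ project on its first $n$ eigenfunctions, and put $T=B^{1/2}QB^{1/2}$. Then $0\preceq T\preceq B$, and $T$ has rank at most $n$. By (B5),

$$\sum_{j\le k}\langle Tf_j,f_j\rangle\le\sum_{j\le\min(k,n)}b_j\qquad\text{for all }k .$$

As $w$ is non-increasing and non-negative, summation by parts gives

$$\sum_{j\le n}\beta_j=\operatorname{Tr}[WT]=\sum_jw_j\langle Tf_j,f_j\rangle\le\sum_{j\le n}w_jb_j .$$

Choose $y'\in(b(0),y)$ and $\eta>0$ with $J(w,y')<1-\eta$. The function $x\mapsto(x/(y'-x))^2$ is increasing and convex on $[0,b(0)]$. By (B5), for large $N$,

$$\frac1N\sum_j\Big(\frac{\beta_j}{y'-\beta_j}\Big)^2\le\frac1N\sum_j\Big(\frac{w_jb_j}{y'-w_jb_j}\Big)^2\le J(w,y')+O(1/N)\le1-\eta . \tag{A.6}$$

*Step 2: separating data from noise.* Write $X_i=\sqrt s\,\zeta_ie+X_i^0$, where $\zeta_i$ is standard normal and $X_i^0$ has covariance $B$. Let $\hat\lambda$ and $\hat\lambda^0$ be the largest empirical eigenvalues of the curves $W^{1/2}X_i$ and $W^{1/2}X_i^0$, respectively. Put

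$$\psi_N(x)=x\Big(1+\frac1N\sum_{j\ge2}\frac{\beta_j}{x-\beta_j}\Big).$$

By (A.5), $\ell(\sigma)\ge\ell(y,\beta_2,\beta_3,\dots)$. Also $\ell(\beta)\le\ell(y',\beta_2,\beta_3,\dots)$. By (A.6), Lemma A.3 applies to $(\beta_{j+1})_j$ at both $y$ and $y'$. It yields

$$\hat\lambda\ge\psi_N(y)-o_P(1),\qquad\hat\lambda^0\le\psi_N(y')+o_P(1).$$

For $x\ge y'$, (A.6) gives

$$\psi_N'(x)=1-\frac1N\sum_{j\ge2}\Big(\frac{\beta_j}{x-\beta_j}\Big)^2\ge\eta .$$

Moreover, $\psi_N(y)\le\bar\psi:=y(1+\int\rho_y)$. Therefore

$$\sqrt{\hat\lambda}-\sqrt{\hat\lambda^0}\ge\frac{\eta(y-y')}{2\sqrt{\bar\psi}}-o_P(1). \tag{A.7}$$

*Step 3: the overlap.* The triangle inequality in $\mathbb R^N$ gives

$$\sqrt{\hat\lambda}=\Big(\frac1N\sum_i\langle X_i,W^{1/2}\hat\varphi\rangle^2\Big)^{1/2}\le\sqrt{\frac sN}\,\|\zeta\|\,|\langle e,W^{1/2}\hat\varphi\rangle|+\sqrt{\hat\lambda^0}.$$

We have $\|\zeta\|^2/N\to1$ in probability, and $\|W^{1/2}\hat\varphi\|\le1$. The claim follows from (A.7), whose constant does not depend on the chosen sequence. ∎

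### A.4 Proofs of the results in Section 2

We start with three observations.

First, for a continuous distribution function $H$ on $[0,\infty)$ with $H(0)=0$, define

$$e^H=\sum_{j\ge1}\big\{H(j/N)-H((j-1)/N)\big\}^{1/2}f_j .$$

Then $\|\Pi_ne^H\|^2=H(n/N)$. Moreover, $e^H\in\Theta_N(R)$ whenever $\int x^{2\alpha}dH\le R$.

Second, for $s\le s_c$, the ratio $g_s/g_{s_c}=((s_c-b)/(s-b))^3$ is non-increasing on $\{b>0\}$. Hence replacing $g_{s_c}$ by $g_s$ in a normalized density makes the distribution stochastically smaller.

Third, put $d_0=s_c-b(0)$. For $A\ge d_0$ and $z\ge-d_0/2$, Taylor's formula gives $(A+z)^{-2}\le A^{-2}-2zA^{-3}+48z^2A^{-4}$. So every function $z(x)\ge-d_0/2$ in $L^2(dG)$ satisfies

$$\int\Big(\frac b{s_c+z-b}\Big)^2\le1-2\Gamma\int z\,dG+\frac{48\,\Gamma}{d_0}\int z^2\,dG . \tag{A.8}$$

*Proof of Theorem 2.2.* Take $u\equiv1$ in Proposition A.2. For $s\le s_c$ we have $\int\rho_s^2\ge1$, which gives (A.2). By the second observation, $H\ge G$. Thus $\Delta_N\to0$ provides the required functions $e_N^\circ$, and $s$ is hidden. Every $s>s_c$ is recoverable by Proposition A.4 with $w\equiv1$ and $y=s$. ∎

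*Proof of Theorem 2.3.* Put $m=\lceil2/\Delta\rceil-1$. Choose $x_1,\dots,x_m$ with $G(x_i)=i\Delta/2$, and put $\tau_i=1-G(x_i)$. We use the filters

$$w^{(i)}=1-\mu\mathbf 1_{(x_i,\infty)},\qquad\mu=c_0\Delta,$$

where $c_0\in(0,1/2)$ will depend only on $b$.

Let $N$ be large and $e\in\Theta_N$. There is an $n$ with $\|\Pi_ne\|^2>G(n/N)+\Delta$. In particular, $G(n/N)<1-\Delta<G(x_m)$. Let $i$ be the first index with $G(x_i)>G(n/N)$. Then $n/N<x_i$ and $G(x_i)\le G(n/N)+\Delta/2$. Hence

$$\langle e,W^{(i)}e\rangle\ge1-\mu\big(1-\|\Pi_ne\|^2\big)\ge1-\mu(\tau_i-\Delta/2).$$

Put $s_0=s_c(1-\mu\Delta/4)$ and $y_i=s_0\{1-\mu(\tau_i-\Delta/2)\}$. We have shown that for $s\ge s_0$, each $e\in\Theta_N$ satisfies $s\langle e,W^{(i)}e\rangle\ge y_i$ for some $i$.

It remains to check the hypotheses of Proposition A.4. The function $z=y_i/w^{(i)}-s_c$ satisfies

$$z=s_c\mu\big(\mathbf 1_{(x_i,\infty)}-\tau_i+\Delta/4\big)+O(\mu^2),$$

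with a constant depending only on $s_c$. For small $c_0$ we have $z\ge-d_0/2$, and in particular $y_i>b(0)$. By (A.8),

$$J(w^{(i)},y_i)\le1-\Gamma s_c\mu\Delta/2+O(\mu^2),$$

which is less than $1$ if $c_0$ is small enough.

Proposition A.4 now gives the asserted convergence, with $c=s_cc_0/4$. Choosing one of the $m$ filters uniformly at random gives $\mathbb E\langle\tilde e,e\rangle^2\ge c'^2/m-o(1)$, uniformly over $\mathcal C_N(s)$. So every $s\ge s_0$ is recoverable. ∎

*Proof of Theorem 2.4.* Summation by parts shows that $\Theta_N(R)$ satisfies (A-3). We first derive a criterion for upper bounds.

Let $\nu\ge0$ and $y=s-\nu R>b(0)$, and take $w(x)=(1+\nu x^{2\alpha}/y)^{-1}$. By Jensen's inequality, every $e\in\Theta_N(R)$ satisfies

$$s\langle e,We\rangle\ge\frac s{1+\nu R/y}=y .$$

Since $y/w(x)=s+\nu(x^{2\alpha}-R)$, Proposition A.4 shows that $s^\star(R)\le s$ whenever

$$F(s,\nu):=\int\Big(\frac{b(x)}{s+\nu(x^{2\alpha}-R)-b(x)}\Big)^2dx<1 . \tag{A.9}$$

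**Proof of (i).** If $R\ge R_c$, then $e^G\in\Theta_N(R)$. So $\Delta_N=0$, and Theorem 2.2 applies.

Let $R<R_c$. We have $F(s_c,0)=1$, and the integrand in (A.9) is convex in $\nu$. By monotone convergence of the difference quotients, the right derivative of $F(s_c,\cdot)$ at $0$ is

$$-2\Gamma(R_c-R)\in[-\infty,0).$$

Hence $F(s_c,\nu)<1$ for some small $\nu>0$. By continuity, (A.9) holds for some $s<s_c$.

**Proof of (ii).** The assumption means that $\int x^{4\alpha}dG<\infty$. Put $r=R_c-R$.

For the upper bound on $s^\star(R)$, take $\nu=c_0r$ and $s=s_c-\nu r/2$. Apply (A.8) to $z=\nu(x^{2\alpha}-R-r/2)$. This gives

$$F(s,\nu)\le1-\Gamma\nu r+O(\nu^2),$$

which is less than $1$ for a small constant $c_0$. Thus $s^\star(R)\le s_c-c_0r^2/2$.

For the lower bound, let $G(x_0)=1/2$ and $u=1+t\mathbf 1_{[0,x_0]}$, with $t\in(0,1]$. Under the density proportional to $ug_{s_c}$, the mean of $x^{2\alpha}$ is

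$$R_c-\frac t{1+t/2}\int_0^{x_0}(R_c-x^{2\alpha})\,dG\le R_c-c_2t,$$

where $c_2>0$ does not depend on $t$. For small $r$, take

$$t=r/c_2,\qquad s=s_c-t^2/(8\Gamma).$$

By the second observation, the distribution $H$ of Proposition A.2 satisfies $\int x^{2\alpha}dH\le R$. Hence $e^H\in\Theta_N(R)$.

Convexity in $s$ gives

$$I:=\int\rho_s^2\ge1+2\Gamma(s_c-s)=1+t^2/4 .$$

Under the probability density $\rho_s^2/I$, the function $u$ has mean $\bar u\ge1$ and variance at most $t^2/4$. Therefore

$$\int u^2\rho_s^2\le I(1+t^2/4)\,\bar u^2\le I^2\bar u^2=\Big(\int u\rho_s^2\Big)^2 .$$

By Proposition A.2, $s$ is hidden. Thus $s^\star(R)\ge s_c-r^2/(8\Gamma c_2^2)$.

**Proof of (iii).** Take $s=b(0)+2\eta$ and $\nu=\eta/R$. Then

$$F(s,\nu)\le\frac{b(0)^2R^{1/(2\alpha)}}{\eta^2}\int\frac{dx}{(1+x^{2\alpha})^2}.$$

The integral is finite because $\alpha>1/4$. So (A.9) holds when $\eta$ is a large constant multiple of $R^{1/(4\alpha)}$.

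Conversely, $\Theta_N(R)$ contains the class of Proposition 2.5 with $\gamma=R^{1/(2\alpha)}$. That proposition, proved next, gives $s^\star(R)\ge s_\gamma$. From $1\ge\gamma\rho_{s_\gamma}(\gamma)^2$ and the Lipschitz condition, we get

$$s_\gamma\ge b(\gamma)(1+\sqrt\gamma)\ge b(0)+b(0)\sqrt\gamma-O(\gamma).$$

This proves the lower bound. ∎

*Proof of Proposition 2.5.* For $s\le s_\gamma$, apply Proposition A.2 with $u=\mathbf 1_{[0,\gamma]}$ and $e_N^\circ=e^H$. For $s>s_\gamma$, apply Proposition A.4 with $w=\mathbf 1_{[0,\gamma]}$ and $y=s$, noting that $We=e$. ∎

*Proof of Corollary 2.6.* The joint law of the numbers $\langle\hat e_j,e_i\rangle^2$ does not depend on the population eigenbasis.

Let $k\le K$. Run the proof of Proposition A.2 with $s$ equal to the $k$th spike, $u\equiv1$ and $\Theta_N$ the whole unit sphere. Place the other spikes on $f_{p+1},\dots,f_{p+K-1}$, and shift the remaining bulk accordingly. The proof is unchanged, because it conditions on all coordinates beyond $p$. Let $\widehat P$ project on $\hat e_1,\dots,\hat e_{d_N}$. Then the infimum of $\mathbb E\|\widehat Pe_k\|^2$ over all eigenbases tends to $0$. This expectation is the same for every eigenbasis, so the first claim follows.

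Let $k>K$, and fix $i\ge1$. Since $b$ is Lipschitz at $0$, the $k$th and $(k+i)$th eigenvalues differ by $O(1/N)$. Exchanging $e_k$ and $e_{k+i}$ therefore changes the law of the sample by $O(1/N)$ in Kullback–Leibler divergence. By Pinsker's inequality,

$$\mathbb E\langle\hat e_k,e_k\rangle^2=\mathbb E\langle\hat e_k,e_{k+i}\rangle^2+o(1).$$

Summing over $i=1,\dots,m$ gives $\limsup_N\mathbb E\langle\hat e_k,e_k\rangle^2\le1/m$ for every $m$. ∎

*Details for Example 1.* The substitution $t=b(x)$ gives

$$\int_x^\infty g_s=\frac1a\int_0^{b(x)}\frac{t\,dt}{(s-t)^3}=\frac{\rho_s(x)^2}{2as}.$$

At $x_0=\log(2)/a$ and $s_c=1.3$, we obtain $1-G(x_0)=(0.15/0.8)^2=9/256$. If $\tau\le G(x_0)$, the class contains $e^G$, so $\Delta_N=0$. Otherwise $\liminf_N\Delta_N\ge\tau-G(x_0)>0$. The statement about the bulk variance follows from (B5) and $\int_0^{x_0}b=\frac12\int b$.

*Details for Example 2.* Here $\rho_s=(s-1+sx^2)^{-1}$ and $g_s=(1+x^2)\rho_s^3$. Equation (1.1) becomes $s_c(s_c-1)^3=\pi^2/16$.

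Substitute $x^2=qz^2$, where $q=(s_c-1)/s_c$. The integrals $\int z^k(1+z^2)^{-3}dz$ equal $3\pi/16$, $\pi/16$ and $3\pi/16$ for $k=0,2,4$. For $\alpha=1$ this gives $R_c=q(1+3q)/(3+q)$, which is the stated value.

Finally, (B5) implies $\sum_{j>n}\langle Bf_j,f_j\rangle\ge\sum_{j>n}b_j$ for all $n$. Hence

$$\sum_j(j-1)^2\langle Bf_j,f_j\rangle\ge\sum_j(j-1)^2b_j=\infty .$$

## B Background results

The variable $\ell$ was defined in Section A.3.

**(B1) Supercritical outliers** (a special case of Theorem 4.1 in Bai and Yao, 2012). Let $\beta\ge0$ be a step function on $(0,L]$ with finitely many steps. If $y>\max\beta$ and $\int_0^L(\beta/(y-\beta))^2<1$, then

$$\ell\big(y,\beta(1/N),\dots,\beta(\lfloor LN\rfloor/N)\big)\overset P\to y\Big(1+\int_0^L\frac\beta{y-\beta}\Big).$$

For $\beta\equiv0$, this is the law of large numbers.

**(B2) The Chevet–Gordon inequality** (Gordon, 1985). For every non-negative summable $\sigma$,

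$$\mathbb E\,\ell(\sigma)^{1/2}\le\big(\max_j\sigma_j\big)^{1/2}+\Big(\frac1N\sum_j\sigma_j\Big)^{1/2}.$$

**(B3) Subgaussian bounds.** A Rademacher sum $U$ with variance $\sigma^2$ satisfies

$$\mathbb E|U|^q\le(q\sigma^2)^{q/2}\quad(q\ge2),\qquad\mathbb E\exp(\lambda U^2/2)\le(1-\lambda\sigma^2)^{-1/2}\quad(0\le\lambda\sigma^2<1).$$

If $\omega$ is uniform on the unit sphere of $\mathbb R^N$, then $\mathbb E\exp(\lambda\omega_1)\le\exp(\lambda^2/(2N))$ for all real $\lambda$.

**(B4) Change of measure.** For probability measures $\mathbb P,\mathbb Q$ and an event $E$, the data processing inequality gives

$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\operatorname{KL}(\mathbb P\|\mathbb Q)+\log2 .$$

**(B5) Majorization** (see Marshall, Olkin and Arnold, 2011). For a positive trace-class operator $T$, the sum $\sum_{j\le k}\langle Tf_j,f_j\rangle$ is at most the sum of the $k$ largest eigenvalues of $T$ (Ky Fan).

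Let $(x_j)$ and $(y_j)$ be non-increasing sequences in $[0,M]$ with $\sum_{j\le n}x_j\le\sum_{j\le n}y_j$ for all $n$. Then $\sum_{j\le n}\phi(x_j)\le\sum_{j\le n}\phi(y_j)$ for all $n$ and every continuous, increasing, convex $\phi$ on $[0,M]$ (Tomić and Weyl).
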